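# The Exact Communication Rate of Event-Triggered Distributed Estimation and Its Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the sensors transmit in the event-triggered distributed estimator of He, Xing, Wu, and Johansson. For sufficiently large thresholds, they bounded the communication rate by a power of time whose decay exponent is below $2/3$. We keep their algorithm and find the exact exponent for step sizes of order $t^{-a}$ and thresholds of order $t^{-b}$, for every $b>0$. Under nondegenerate noise, the rate almost surely does not decay if $b\ge a$. It has order $t^{-2(a-b)}$, with an explicit leading term, if $a/2<b<a$. If $b<a/2$ and the measurement matrices have constant time averages, the rate is $O(t^{-1}\ln t+t^{-\rho(a-b)})$, where $\rho$ is the tail exponent of the noise, and neither term can be removed. For $a<1$, the exponent therefore jumps at $b=a/2$. We locate the jump up to a logarithmic factor in the threshold, and show that it can disappear for nonstationary measurement matrices. The results hold on arbitrary digraphs, provided that the ancestors of each sensor are collectively observable.

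**Index Terms.** Distributed estimation, event-triggered communications, communication rate, directed graphs, phase transition.

## 1. Introduction

A sensor network can identify a parameter that none of its members can identify alone. To do so, the sensors must exchange messages, and each message consumes energy and channel capacity. The number of messages is thus as much a part of an estimator's performance as its error.

### A. Motivation and Challenges

He, Xing, Wu, and Johansson [1] proposed an estimator in which a sensor stays silent until its estimate has moved by more than a decaying threshold. They proved that the communication rate is almost surely $o(t^{-\beta})$ for every $\beta<2\mu/(2\mu+1)$, where $\mu\in[1/2,1)$ depends on the tuning. For step sizes $t^{-a}$ and thresholds $t^{-b}$, their theorem requires $b<a-1/2$. It gives no lower bound, and it does not cover the thresholds used in their simulations.

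There are two obstacles to finding the true rate. First, successive noise terms largely cancel, so bounding the movement of an estimate one step at a time loses a power of $t$. Second, each transmission changes the input of other sensors, which may then transmit in turn. On a digraph with cycles, one has to show that such cascades die out.

### B. Related Work

The estimator is of the consensus+innovations type [2]. An earlier event-triggered version was shown in [3] to have inter-event times tending to infinity. Two other designs have quantified communication costs on undirected graphs. The randomized scheme of Sahu, Jakovetić, and Kar [4] attains mean-square error $O(1/t)$ with order $t^{1/2+\varepsilon}$ transmissions. Ke, Lu, Zhao, and Zhang [5] use one-bit messages and obtain a polynomially decaying data rate, traded against the convergence rate. In decentralized learning, the effect of triggering thresholds on convergence is studied in [6].

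For Brownian motion and other continuous martingales, it is classical that the number of threshold crossings is asymptotic to the quadratic variation divided by the squared threshold [7], [8]. The same scaling underlies Lebesgue sampling in control [9]. Our formula for small thresholds is a closed-loop, discrete-time version of this principle.

For large thresholds we use a bound on the length of asynchronous trajectories. Bounds of this kind, and the method of induction over the active operators, are known for finite sets of matrices [10] and for relaxed projections [11]. We also borrow the notion of rounds from asynchronous computation [12] and the block maximum norm from [12], [13]. Our observability condition is the analogue of the source-component condition for distributed observers [14].

### C. Contributions

1. We find the sharp decay exponent of the communication rate for every threshold exponent (Theorem 3.2). For small thresholds we also obtain the almost-sure leading term at each sensor (Theorem 3.3).

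2. We prove a phase transition (Theorem 3.4). For $a<1$, light-tailed noise, and measurement matrices with constant averages, the threshold $t^{-a/2}$ produces order $t^{1-a}$ transmissions. The threshold $t^{-a/2}\ln t$ produces only $O(\ln t)$. We also determine the cost of heavy tails and of nonstationarity.

3. We extend the convergence theorems of [1] to arbitrary digraphs, with explicit error bounds (Theorem 3.1).

These results concern power-law step sizes, with a sufficiently large gain when $a=1$, and thresholds of a common order. For the other tunings admitted in [1], Proposition 3.2 still improves the bound to $o(t^{-\mu})$. As in [1], we count real-valued messages. We make no claim about bits, as [5] does, or about asymptotic covariance, as [4] does.

### D. Paper Organization

Section 2 describes the model. Section 3 states the results, and Section 4 proves them. Section 5 works out two examples, and Section 6 concludes.

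**Notations.** The Euclidean norm and its induced norm are $\|\cdot\|$. For a collection $u=(u_i)$ of vectors, $|u|=\max_i\|u_i\|$. We write $g\asymp g'$ if $g=O(g')$ and $g'=O(g)$. In almost-sure (a.s.) statements, the constants implied by $O(\cdot)$ may depend on the sample path. The letters $c,C$ denote positive deterministic constants that may change from line to line. Time intervals consist of integers.

## 2. Preliminaries and Problem Formulation

### A. Graph Preliminaries

The sensors $1,\dots,N$ form a digraph with weight matrix $\mathcal A=[a_{ij}]$, where $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, then $i$ receives the messages of $j$, and we call $j$ a parent of $i$ and $i$ a child of $j$. Let $d_i=\sum_ja_{ij}$, and let $\mathcal L=\operatorname{diag}(d_i)-\mathcal A$. The set of children of $i$ is $\mathcal N_i^c$. The *ancestor set* $\mathcal U_i$ consists of $i$ and all sensors with a directed path to $i$.

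### B. Problem Setup

Sensor $i$ knows $H_i(t)$ and observes
$$y_i(t)=H_i(t)\theta+v_i(t),\tag{1}$$
where $\theta\in\mathbb R^M$ is unknown. Put $G_i(t)=H_i^{\mathsf T}(t)H_i(t)$ and $\xi_i(t)=H_i^{\mathsf T}(t)v_i(t)$. Let $\mathcal F(t)$ be generated by all $H_i(s),v_i(s)$ with $s\le t$, and let $\mathcal F(-1)$ be trivial.

**Definition 2.1** ([1]). Let $K_i(t)$ count the transmissions of sensor $i$ in $[0,t]$. The communication rate is
$$\lambda_c(t)=\frac{\sum_iK_i(t)\,|\mathcal N_i^c|}{t\sum_i|\mathcal N_i^c|}.$$

With $K(t)=\sum_iK_i(t)$, we have $\lambda_c(t)\le K(t)/t$. If every sensor has a child, then $\lambda_c(t)\asymp K(t)/t$. Our problem is to find the almost-sure growth of $K(t)$.

## 3. Main results

### A. Event-triggered distributed estimation

**Algorithm 1** ([1]). Sensor $i$ has deterministic positive step sizes $\alpha_i(t)$ and thresholds $f_i(t)$. It starts from a fixed $x_i(0)$ and transmits $\hat x_i(0)=x_i(0)$.

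1. At time $t\ge1$, if $\|x_i(t)-\hat x_i(t-1)\|>f_i(t)$, it transmits $\hat x_i(t)=x_i(t)$. Otherwise $\hat x_i(t)=\hat x_i(t-1)$.
2. At time $t\ge0$, it computes
$$x_i(t+1)=x_i(t)+\alpha_i(t)\Big[H_i^{\mathsf T}(t)\big(y_i(t)-H_i(t)x_i(t)\big)+\sum_ja_{ij}\big(\hat x_j(t)-x_i(t)\big)\Big].$$

Put $e_i=x_i-\theta$, $\hat e_i=\hat x_i-\theta$, and $f=\max_if_i$. Both $e(t)$ and $\hat e(t)$ are $\mathcal F(t-1)$-measurable, and $\|e_i(t)-\hat e_i(t)\|\le f_i(t)$. The error satisfies
$$e_i(t+1)=e_i(t)+\alpha_i(t)\big(r_i(t)+\xi_i(t)\big),\qquad r_i=-G_ie_i+\sum_ja_{ij}(\hat e_j-e_i).\tag{2}$$
If the $G_i(t)$ are bounded, then $|r(t)|\le C(|e(t)|+f(t))$.

### B. Convergence and convergence rate

Fix $B\ge1$. A positive deterministic sequence $g$ is *regular* if $|\ln(g(t+1)/g(t))|\le B/t$ for all large $t$. Sums and maxima of regular sequences are regular.

**Assumption 3.1.**

(i) For some $a\in(0,1]$, $\gamma>0$, and $\kappa\ge1$, the sequence $\alpha(t)=\gamma(t+1)^{-a}$ satisfies $\alpha(t)\le\alpha_i(t)\le\kappa\alpha(t)$ for all large $t$.

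(ii) Each $f_i$ is regular, $f_i\asymp f$, and $f(t)\to0$.

(iii) $\mathbb E\{\xi_i(t)\mid\mathcal F(t-1)\}=0$. For some $\rho>\max\{2,1/a\}$ and all $y>0$,
$$\mathbb P\{\|\xi_i(t)\|>y\mid\mathcal F(t-1)\}\le Cy^{-\rho}.$$

(iv) $\|G_i(t)\|\le D$ for a constant $D$. There are an integer $h\ge1$ and $\lambda>0$ such that, for all $i$ and all integers $m\ge0$,
$$\sum_{t=mh}^{(m+1)h-1}\ \sum_{j\in\mathcal U_i}\mathbb E\{G_j(t)\mid\mathcal F(mh-1)\}\succeq\lambda I\quad\text{a.s.}\tag{3}$$

(v) If $a=1$, then $\gamma\ge3B/\ln(1/q)$. Here $q$ is the constant of Lemma 4.1, which depends only on $\mathcal A,\kappa,D,h,\lambda$.

**Remark 3.1.** The ratios $\alpha_i/\alpha_j$ need not converge, and the measurement matrices need not be independent of the noise. The conditions for almost-sure convergence in [1] imply (iii), since they force $a>1/2$. For $a=1$, the convergence rates in [1] also require a lower bound on the gain, although a different one.

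**Proposition 3.1.** (a) Condition (3) follows from the integrated condition of [1], which requires at least that
$$\sum_{t=mh}^{(m+1)h-1}\mathbb E\Big\{\tfrac12(\mathcal L+\mathcal L^{\mathsf T})\otimes I+\operatorname{blockdiag}(G_j(t))\ \Big|\ \mathcal F(mh-1)\Big\}\succeq\lambda I.$$
(b) Suppose that each $H_j(t)$ is independent of $\mathcal F(t-1)$ and has a time-invariant law. If (3) fails at sensor $i$ for all $h,\lambda$, then no algorithm on this digraph is consistent at $i$ for every $\theta$.

*Proof.* (a) The set $\mathcal U_i$ contains all parents of its members, so its indicator vector satisfies $\mathbf 1_{\mathcal U_i}^{\mathsf T}\mathcal L\mathbf 1_{\mathcal U_i}=0$. Test the displayed inequality on $\mathbf 1_{\mathcal U_i}\otimes\omega$ for $\omega\in\mathbb R^M$.

(b) Some $\omega\ne0$ satisfies $H_j(t)\omega=0$ a.s. for all $j\in\mathcal U_i$. The data that can reach $i$ are then the same under $\theta$ and $\theta+\omega$. ∎

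**Theorem 3.1** (Convergence). Under Assumption 3.1, $\mathbb E|e(t)|^2=O(\alpha(t)+f^2(t))$, and
$$|e(t)|=O\big(f(t)+\sqrt{\alpha(t)\ln t}+t^{1/\rho-a}\ln t\big)\quad\text{a.s.}$$
In particular, $e(t)\to0$ a.s.

*Proof.* See Section 4-C.

### C. Communication rate

One of our upper bounds uses an averaging condition of Kushner–Clark type [15]. The lower bounds need some noise.

**Assumption 3.2.** There are deterministic matrices $\bar G_i$ such that, a.s.,
$$\lim_{t\to\infty}\ \max_{t\le t'\le t+t^a}\Big\|\sum_{s=t}^{t'}\alpha_i(s)\big(G_i(s)-\bar G_i\big)\Big\|=0.$$

**Assumption 3.3.** For some sensor $i_0$ and unit vector $\omega_0$, we have $\mathbb E\{(\omega_0^{\mathsf T}\xi_{i_0}(t))^2\mid\mathcal F(t-1)\}\ge c$ for all $t$.

**Remark 3.2.** Assumption 3.2 holds for constant matrices. More generally, it holds if $\mathbb E\{G_i(t)\mid\mathcal F(t-1)\}\to\bar G_i$ a.s., by inequality (T3) below and the Borel–Cantelli lemma.

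We say that the noise has *exact tail exponent* $\rho$ if, in addition to Assumption 3.1(iii), some sensor $i$ satisfies
$$\mathbb P\{\|\xi_i(t)\|>y\mid\mathcal F(t-1)\}\ge cy^{-\rho}\quad\text{for all }t\text{ and }y\ge1.$$
Symmetric Pareto noise is an example. Define
$$A(t)=\sum_{s<t}\alpha(s),\qquad Q(t)=\sum_{s<t}\frac{\alpha^2(s)}{f^2(s)},$$
$$J(t)=\sum_{s<t}\frac{\alpha^\rho(s)}{f^\rho(s)},\qquad \Psi_c(t)=\sum_{s<t}\alpha(s)\exp\Big(-c\frac{f^2(s)}{\alpha(s)}\Big).$$
Thus $A(t)\asymp t^{1-a}$ if $a<1$, and $A(t)\asymp\ln t$ if $a=1$.

**Theorem 3.2** (Communication rate). Let Assumption 3.1 hold with $f(t)\asymp t^{-b}$, $b>0$, and let every sensor have a child. Then the following hold a.s.

| | Threshold | Communication rate | Additional hypothesis |
|---|---|---|---|
| (i) | $b\ge a$ | $\lambda_c(t)\asymp1$ | Assumption 3.3 |
| (ii) | $a/2<b<a$ | $\lambda_c(t)\asymp t^{-2(a-b)}$ | Assumption 3.3 |
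| (iii) | $b=a/2$ | $\lambda_c(t)\asymp A(t)/t$ | Assumption 3.3 |
| (iv) | $b<a/2$ | $\lambda_c(t)=O(t^{-1}\ln t+t^{-\rho(a-b)})$ | Assumption 3.2 |
| (v) | $b<a/2$ | $\lambda_c(t)=O(A(t)/t)$ | none |

In case (iv), if $\rho(a-b)<1$ and the noise has exact tail exponent $\rho$, then $\lambda_c(t)\asymp t^{-\rho(a-b)}$. If some sensors have no children, all the statements hold for $K(t)/t$.

Example 2 shows that the term $t^{-1}\ln t$ in (iv) and the bound in (v) are attained. The theorem follows from the next two results, which allow general regular thresholds.

**Theorem 3.3** (Quadratic variation law). Under Assumption 3.1, the following hold a.s.

(a) If $\alpha=O(f)$, then $K(t)=O(A(t)+Q(t))$.

(b) If $\alpha=o(f)$ and $f^2=o(\alpha)$, then for every $i$,
$$K_i(t)=\sum_{s<t}\frac{\alpha_i^2(s)}{f_i^2(s)}\,\mathbb E\{\|\xi_i(s)\|^2\mid\mathcal F(s-1)\}+o(Q(t)).\tag{4}$$

(c) If $f=O(\alpha)$ and Assumption 3.3 holds, then $K(t)\asymp t$.

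*Proof.* See Section 4-D.

**Theorem 3.4** (Large thresholds). Under Assumption 3.1, there are constants $c_1,c_2>0$ such that the following hold a.s.

(a) If $\alpha=o(f^2)$ and Assumption 3.2 holds, then
$$K(t)=O\big(\ln t+\Psi_{c_1}(t)+J(t)\big).\tag{5}$$

(b) If $\alpha=O(f^2)$ and Assumption 3.3 holds, then $\Psi_{c_2}(t)=O(K(t))$.

(c) If $\alpha=O(f)$ and the noise has exact tail exponent $\rho$, then $J(t)=O(K(t))$.

*Proof.* See Section 4-E.

*Proof of Theorem 3.2.* Cases (i), (ii), and (v) follow from parts (c), (b), and (a) of Theorem 3.3, respectively. In case (iii), $Q\asymp A\asymp\Psi_{c_2}$, so Theorems 3.3(a) and 3.4(b) apply. In case (iv), $\Psi_{c_1}$ is bounded and $J(t)\asymp\sum_{1\le s<t}s^{-\rho(a-b)}$, so Theorem 3.4(a) and (c) apply. ∎

**Remark 3.3** (Phase transition). Let $a<1$ and let Assumptions 3.1–3.3 hold. The decay exponent is $a$ at $b=a/2$. As $b$ increases to $a/2$, the exponent in (iv) tends to $\min\{1,\rho a/2\}$, which is strictly larger. If $\rho>2/a$, Theorems 3.3(a) and 3.4 locate the jump:
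$$K(t)=t^{1-a+o(1)}\quad\text{if }\alpha=O(f^2)\text{ and }f^2=o(\alpha\ln t),$$
$$K(t)=O(\ln t)\quad\text{if }\alpha\ln t=o(f^2).$$
Multiplying the threshold $\sqrt\alpha$ by $\ln t$ thus reduces the count from order $t^{1-a}$ to $O(\ln t)$. The mean-square bound of Theorem 3.1 grows only by the factor $\ln^2t$.

The last result requires no regularity of the tuning.

**Proposition 3.2.** Suppose only that $\|G_j(t)\|\le D$ for all $j,t$, and that the noise satisfies Assumption 3.1(iii) with some $\rho>2$. Let $g$ be a positive deterministic sequence with $g\le f_i$ and $\alpha_i=O(g)$. Then, a.s.,
$$K_i(t)=O\bigg(1+\sum_{s<t}\Big[\Big|\ln\frac{g(s+1)}{g(s)}\Big|+\frac{\alpha_i(s)\big(|e(s)|+f(s)\big)}{g(s)}+\frac{\alpha_i^2(s)}{g^2(s)}\Big]\bigg).\tag{6}$$

*Proof.* See Section 4-D.

**Remark 3.4** (Comparison with [1]). We read Assumption 3.2(iii) of [1] in the direction used in the proof there, namely as a lower bound on its auxiliary sequence. The hypotheses of [1, Theorem 3.3] then give a nonincreasing $\bar f\le\min_if_i$ with $\alpha_i/\bar f=o(t^{-\mu})$ and $1/\bar f=O(t)$. Also, $|e|+f$ is a.s. bounded by [1, Theorem 3.2]. Taking $g=\bar f$ in (6) yields $\lambda_c(t)=o(t^{-\mu})$. This strengthens that theorem under all of its tunings, since $\mu\ge2\mu/(2\mu+1)$.

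For power laws, those hypotheses force $b<a-1/2\le a/2$ and $\rho(a-b)>1$. Under Assumptions 3.1 and 3.2, the rate throughout this range is $O(t^{-1}\ln t)$.

## 4. Proofs of the main results

### A. Contraction and length of a linear recursion

Let $\Lambda=D+\max_id_i$. Fix $t_*\ge2$ such that, for $t\ge t_*$, the inequalities of Assumption 3.1(i) hold, $\kappa\Lambda\alpha(t)\le1/2$, and $\alpha(t)\le1/(2N)$.

The *mass* of an interval is the sum of $\alpha$ over it. Let $T_0=t_*$, and let $T_{k+1}$ be the least integer for which $[T_k,T_{k+1})$ has mass at least one. We call this interval *window $k$*. Its mass is at most two. Split each window into $N$ consecutive parts, each of mass at least $1/(2N)$. A window is *excited* if
$$\sum_{t\in\text{first part}}\alpha(t)\sum_{j\in\mathcal U_i}G_j(t)\succeq\frac{\lambda}{8hN}I\quad\text{for every }i.$$

Given $t_0\ge t_*$ and arbitrary sets of sampling times $\mathcal T_i\subset(t_0,\infty)$, consider
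$$\begin{aligned}u_i(t+1)&=u_i(t)-\alpha_i(t)G_i(t)u_i(t)+\alpha_i(t)\sum_ja_{ij}\big(\hat u_j(t)-u_i(t)\big),\\ \hat u_i(t+1)&=\begin{cases}u_i(t+1),&t+1\in\mathcal T_i,\\ \hat u_i(t),&\text{otherwise.}\end{cases}\end{aligned}\tag{7}$$
For fixed sampling times, this recursion is linear in $U=(u,\hat u)$. The initial state $U(t_0)$ is arbitrary.

We call (7) a *constant system* if $G_i(t)\equiv G_i\succeq0$, $d_i+\|G_i\|\le\Lambda$, and $\sum_{j\in\mathcal U_i}G_j\succ0$ for every $i$.

A *round* starting at $s$ has two stages. The first ends at the least $s'$ for which $[s,s')$ has mass at least one. The second ends at the least $s''$ for which every $\mathcal T_i$ meets $(s',s'']$. If there is no such $s''$, the round never ends.

**Lemma 4.1.** The norm $|U(t)|$ is nonincreasing. Moreover:

(a) There is $q\in[1/2,1)$, depending only on $\mathcal A,\kappa,D,h,\lambda$, such that $|U(T_{k+1})|\le q|U(T_k)|$ whenever window $k$ is excited and $\hat u=u$ on $[T_k,T_{k+1}]$.

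(b) For each constant system there is $\bar q<1$, independent of $t_0$ and the sampling times, such that $N$ consecutive completed rounds multiply $|U|$ by at most $\bar q$.

*Proof.* Monotonicity follows from $\|(1-\alpha_id_i)I-\alpha_iG_i\|\le1-\alpha_id_i$. We may therefore normalize $|U|$ to one at the start of the window or the rounds.

Fix a unit vector $\omega$. Put $p_i=1-\omega^{\mathsf T}u_i\ge0$ and $\hat p_i=1-\omega^{\mathsf T}\hat u_i\ge0$. Since $\|u_i-\omega\|^2\le2p_i$,
$$2\omega^{\mathsf T}G_iu_i=\omega^{\mathsf T}G_i\omega+u_i^{\mathsf T}G_iu_i-(u_i-\omega)^{\mathsf T}G_i(u_i-\omega)\ge\omega^{\mathsf T}G_i\omega-2\|G_i\|p_i.$$
Substitution in (7) gives
$$p_i(t+1)\ge(1-\alpha_i(t)\Lambda)p_i(t)+\alpha_i(t)\Big[\tfrac12\omega^{\mathsf T}G_i(t)\omega+\sum_ja_{ij}\hat p_j(t)\Big].$$
We have $1-x\ge\exp(-2x)$ on $[0,1/2]$. Hence, whenever $[t',t)$ has mass at most two,
$$p_i(t)\ge\exp(-4\kappa\Lambda)\sum_{s=t'}^{t-1}\alpha(s)\Big[\tfrac12\omega^{\mathsf T}G_i(s)\omega+\sum_ja_{ij}\hat p_j(s)\Big].\tag{8}$$

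(a) Fix $i$. For some $j_1\in\mathcal U_i$, the sum of $\alpha\,\omega^{\mathsf T}G_{j_1}\omega$ over the first part is at least $\lambda/(8hN^2)$. Choose a path $j_1\to\dots\to j_n=i$ with $n\le N$. By (8), $p_{j_1}\ge c$ from the end of the first part until $T_{k+1}$.

If $p_{j_l}\ge c$ from the end of part $l$ until $T_{k+1}$, then (8) gives $p_{j_{l+1}}\ge c'$ from the end of part $l+1$ until $T_{k+1}$. By induction, $p_i(T_{k+1})\ge c$, with $c$ depending only on the listed quantities. Since $\omega$ is arbitrary, $\|u_i(T_{k+1})\|\le1-c$.

(b) Choose $j_1\in\mathcal U_i$ with $\omega^{\mathsf T}G_{j_1}\omega\ge c$, where $c$ does not depend on $\omega$, and a path as above. Apply (8) on intervals of mass between one and two. This gives $p_{j_1}\ge c$ at all times from the end of the first stage of round one. Sensor $j_1$ samples during the second stage, so $\hat p_{j_1}\ge c$ at all times from the end of that round.

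Inductively, $p_{j_l}\ge c$ and $\hat p_{j_l}\ge c$ at all times from the end of round $l$. Conclude as in (a). ∎

The *length* of a solution over a set of times is the sum of $\sum_i\|\hat u_i(t)-\hat u_i(t-1)\|$ over that set. The next lemma controls cascades of transmissions.

**Lemma 4.2.** For each constant system there is $L<\infty$ such that every solution has length at most $L|U(t_0)|$ over $(t_0,\infty)$, for all $t_0\ge t_*$ and all sampling times.

*Proof.* We use induction on $N$. We first show that there is $L'$ with the following property: if some sensor $l$ does not sample in $(s,t]$, then the length over $(s,t]$ is at most $L'|U(s)|$.

For $N=1$ this length is zero. For $N>1$, delete $l$ from the graph and replace each $G_i$ by $G_i+a_{il}I$. The quantities $d_i+\|G_i\|$ do not change. An ancestor set in the reduced graph either contains a child of $l$ or equals the original ancestor set. The reduced system is therefore a constant system.

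Consider the equations
$$(d_iI+G_i)u_i^*-\sum_{j\ne l}a_{ij}u_j^*=a_{il}\hat u_l(s),\qquad i\ne l.$$
A solution of the homogeneous equations is a stationary solution of the reduced system under constant sampling, so it vanishes by Lemma 4.1(b). Thus $u^*$ exists, is unique, and satisfies $|u^*|\le C|U(s)|$. On $[s,t]$, the variables $(u_i-u_i^*,\hat u_i-u_i^*)_{i\ne l}$ solve the reduced system. The induction hypothesis now gives $L'$.

Next consider a round with times $s,s',s''$. Its length over $(s,s']$ is at most
$$\sum_i\Big(\|\hat u_i(s)-u_i(s)\|+\sum_{t=s}^{s'-1}\|u_i(t+1)-u_i(t)\|\Big)\le C|U(s)|.$$
Some sensor does not sample in $(s',s'')$, so that interval contributes at most $L'|U(s)|$. The time $s''$ contributes at most $2N|U(s)|$. Hence the round has length at most $C|U(s)|$, and the same bound holds for a round that never ends.

Summing over successive rounds with Lemma 4.1(b) gives $L=CN/(1-\bar q)$. ∎

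### B. Estimates on one window

We use four standard martingale results, the last two also conditionally on the past.

- **(T1)** Let $Y_n$ be adapted to $\mathcal H_n$, with $\mathbb E|Y_n|^p\le m_n$ for some $p\in(1,2]$. Then $\sum_{k\le n}(Y_k-\mathbb E\{Y_k\mid\mathcal H_{k-1}\})$ is a.s. bounded if $\sum m_k<\infty$, and is $o(\sum_{k\le n}m_k)$ otherwise. This follows from Chow's theorem [16, Theorems 2.17–2.18], since $\sum_nm_n(1+\sum_{k\le n}m_k)^{-p}<\infty$.
- **(T2)** Let $\mathcal B_n\in\mathcal H_n$ satisfy $\mathbb P\{\mathcal B_n\mid\mathcal H_{n-1}\}\ge p_n$, with $\sum p_n=\infty$. Then $\liminf_n\sum_{k\le n}\mathbf 1_{\mathcal B_k}/\sum_{k\le n}p_k\ge1$ a.s. [17, Section 12.15].
- **(T3)** Let a scalar martingale start at zero, have increments bounded by $y$, and have total conditional variance at most $v$. Its modulus reaches $x$ with probability at most $2\exp(-x^2/(2xy+2v))$ [18].
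- **(T4)** For martingale differences and $p\ge2$, $\|\sum X_l\|_{L^p}^2\le C_p\sum\|X_l\|_{L^p}^2$. This follows from Burkholder's inequality [16, Theorem 2.10] and Minkowski's inequality.

Put $m_i(s,t)=\sum_{l=s}^{t-1}\alpha_i(l)\xi_i(l)$. Part (a) below is an inequality of Fuk–Nagaev type [19], and we include a proof for our conditional tail assumption.

**Lemma 4.3.** Let $s$ be large and $1\le n\le s$.

(a) For all $x>0$,
$$\mathbb P\Big\{\max_{s\le t\le s+n}|m(s,t)|>x\alpha(s)\ \Big|\ \mathcal F(s-1)\Big\}\le C\big(\exp(-cx^2/n)+nx^{-\rho}\big).$$

(b) Under Assumption 3.3,
$$\mathbb P\{\omega_0^{\mathsf T}m_{i_0}(s,s+n)\ge c\sqrt n\,\alpha(s)\mid\mathcal F(s-1)\}\ge c.$$

*Proof.* All probabilities are conditional on $\mathcal F(s-1)$.

(a) It suffices to treat one coordinate of $m/\alpha(s)$. Its increments $X_1,\dots,X_n$ have conditional tails bounded by $Cy^{-\rho}$. By enlarging $C$, we may assume that $x\ge\sqrt n$ and that $x$ exceeds a large constant.

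Fix $\beta\in(2/\rho,1)$ and an integer $\ell\ge\rho/(\beta\rho-2)$, and put $y=x^\beta$. The probability that at least $\ell$ increments exceed $y$ in modulus is at most $(Cny^{-\rho})^\ell\le Cx^{-\rho}$. The probability that some increment exceeds $x/(2\ell)$ is at most $Cnx^{-\rho}$. Outside these two events, the increments exceeding $y$ contribute at most $x/2$.

The conditional means of the variables $X_l\mathbf 1\{|X_l|\le y\}$ have total modulus at most $Cny^{1-\rho}\le Cy\le x/4$. By (T3), their centered partial sums reach $x/4$ with probability at most
$$2\exp\Big(-\frac{cx^2}{xy+n}\Big)\le2\exp(-c'x^2/n)+2\exp(-c'x^{1-\beta}).$$
The last term is $O(x^{-\rho})$.

(b) Let $S=\omega_0^{\mathsf T}m_{i_0}(s,s+n)/(\sqrt n\,\alpha(s))$, and fix $p\in(2,\rho)$. Then $\mathbb ES=0$ and $\mathbb ES^2\ge c$, while $\mathbb E|S|^p\le C$ by (T4). Hölder's inequality gives $\mathbb ES^+=\frac12\mathbb E|S|\ge2c'$ for some $c'>0$. Finally,
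$$\mathbb ES^+\le c'+\big(\mathbb ES^2\;\mathbb P\{S\ge c'\}\big)^{1/2},$$
which gives the claim. ∎

Write $g[k]=g(T_k)$ for any sequence $g$. The ratio $T_{k+1}/T_k$ tends to one if $a<1$, and to $\exp(1/\gamma)$ if $a=1$. By Assumption 3.1(v), each regular sequence therefore varies by a factor of at most $q^{-1/2}\le\sqrt2$ on $[T_k,T_{k+1}]$ for large $k$. This applies to $\alpha$ and $f$. Also, $T_{k+1}\le2T_k$ and $T_{k+1}-T_k\asymp1/\alpha[k]$. From now on, $k$ is large.

Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on $\mathcal F(T_k-1)$, and put
$$E_k=|e(T_k)|,\qquad W_k=\max_{T_k\le t\le T_{k+1}}|m(T_k,t)|,\qquad V_k=E_k+W_k+f[k].$$
Doob's inequality and Lemma 4.3(a) give
$$\mathbb E_kW_k^2\le C\alpha[k],\qquad\mathbb P_k\{W_k>y\}\le C\big(\exp(-cy^2/\alpha[k])+\alpha[k]^{\rho-1}y^{-\rho}\big).\tag{9}$$
The same tail bound holds for the noise accumulated from any time $s$ in the window, conditionally on $\mathcal F(s-1)$.

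**Lemma 4.4.** Window $k$ fails to be excited with $\mathbb P_k$-probability at most $C\exp(-c/\alpha[k])$. In particular, a.s. all but finitely many windows are excited. With $q_k=q$ for an excited window and $q_k=1$ otherwise,
$$E_{k+1}\le q_kE_k+C(W_k+f[k]),\tag{10}$$
$$\max_{T_k\le t\le T_{k+1}}|e(t)|+\sum_{t=T_k}^{T_{k+1}-1}\alpha(t)|r(t)|\le CV_k.\tag{11}$$

*Proof.* The first part of the window has $n\ge1/(2N\alpha[k])$ instants. It contains at least $n/h-2$ complete blocks $[mh,(m+1)h)$. The block sums of $\sum_{j\in\mathcal U_i}G_j$, minus their conditional means, are bounded martingale differences. By (T3), applied entrywise, their total has norm at most $\lambda n/(4h)$ except with probability $C\exp(-cn)$.

Outside that event, (3) shows that the sum of $\sum_{j\in\mathcal U_i}G_j(t)$ over the first part is at least $\lambda nI/(2h)$. Since $\alpha(t)\ge\alpha[k]/2$, the window is excited. The failure probabilities are summable because $T_k\ge k$.

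Let $\Gamma(t)$ be the one-step matrix of (7) with $\hat u=u$. It is nonexpansive in $|\cdot|$, and $\Gamma(t)-I$ has norm $O(\alpha(t))$. By (2), $\tilde e(t)=e(t)-m(T_k,t)$ satisfies
$$\tilde e(t+1)=\Gamma(t)\tilde e(t)+(\Gamma(t)-I)m(T_k,t)+\Big(\alpha_i(t)\sum_ja_{ij}\big(\hat e_j(t)-e_j(t)\big)\Big)_i.$$
Over the window, the last two terms have total norm at most $C(W_k+f[k])$. Lemma 4.1 gives (10) and the bound on $|e(t)|$. The remaining bound follows from $|r|\le C(|e|+f)$. ∎

Dividing (10) by $f[k+1]$, we obtain, a.s. for all large $k$,
$$\frac{E_{k+1}}{f[k+1]}\le\sqrt q\,\frac{E_k}{f[k]}+C\Big(1+\frac{W_k}{f[k]}\Big).\tag{12}$$

### C. Proof of Theorem 3.1

Suppose that $g$ is regular and $0\le y_{k+1}\le q^{3/4}y_k+Cg[k]$ for large $k$. Then $y_{k+1}/g[k+1]\le q^{1/4}y_k/g[k]+C$, so $y_k=O(g[k])$.

By Lemma 4.4, $\mathbb E_kq_k^2\le q^{3/2}$ for large $k$. By (9), (10), and Minkowski's inequality, the preceding observation applies to $y_k=(\mathbb EE_k^2)^{1/2}$ and $g=\sqrt\alpha+f$. Together with (11), this proves the mean-square bound.

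Next take the regular sequence $g=f+\sqrt{\alpha\ln t}+t^{1/\rho-a}\ln t$. For a large constant $R$, (9) gives
$$\sum_k\mathbb P\{W_k>Rg[k]\}\le C+C\sum_kT_k^{-cR^2}+C\sum_{t\ge2}\frac1{t\ln^\rho t}<\infty.$$
Thus a.s. $W_k\le Rg[k]$ for large $k$. Apply the observation to $y_k=E_k$ and use (11). ∎

### D. Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* Put
$$w=\frac{x_i-\hat x_i}{g},\qquad\zeta=\frac{\alpha_i\xi_i}{g},\qquad\delta=\frac{\alpha_ir_i}{g},\qquad w'=w+\zeta+\delta,\qquad\varrho_s=\frac{g(s+1)}{g(s)}.$$
Let $I_s$ indicate a transmission by sensor $i$ at time $s+1$. If $I_s=0$, then $w(s+1)=w'(s)/\varrho_s$. If $I_s=1$, then $w(s+1)=0$ and $\|w'(s)\|>\varrho_s$.

The function $\phi(w)=\ln(1+\|w\|^2)$ is 1-Lipschitz. It satisfies
$$\phi(w+\zeta)\le\phi(w)+\nabla\phi(w)^{\mathsf T}\zeta+\|\zeta\|^2,\qquad\phi(w/\varrho)\le\phi(w)+2|\ln\varrho|.$$
Consequently,
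$$I_s\ln2+\phi(w(s+1))\le\phi(w(s))+\nabla\phi(w(s))^{\mathsf T}\zeta(s)+\|\zeta(s)\|^2+\|\delta(s)\|+2|\ln\varrho_s|.$$

Fix $p\in(1,2]$ with $2p<\rho$. Since $\alpha_i=O(g)$, the conditional moments of $\|\zeta\|$ of orders $2$ and $2p$ are at most $C\alpha_i^2/g^2$. By (T1), the partial sums of $\nabla\phi(w)^{\mathsf T}\zeta$ and of $\|\zeta\|^2$ are $O(1+\sum_{s<t}\alpha_i^2/g^2)$. Summing the displayed inequality proves (6). ∎

*Proof of Theorem 3.3.* (a) Let
$$R(t)=\sum_{s<t}\alpha(s)\frac{|e(s)|+f(s)}{f(s)},$$
and let $T_n\le t<T_{n+1}$. By (11) and the sum of (12), $R(t)=O(\sum_{k\le n}(1+W_k/f[k]))$.

Put $\sigma_k=\sqrt{\alpha[k]}/f[k]$. By (9) and (T1),
$$R(t)=O\Big(\sum_{k\le n}(1+\sigma_k)\Big)+o\Big(\sum_{k\le n}(1+\sigma_k^2)\Big).\tag{13}$$
We have $n\asymp A(t)$ and $\sum_{k\le n}\sigma_k^2\asymp Q(t)$, so $R=O(A+Q)$. Apply (6) with $g=f_i$. Its logarithmic terms sum to $O(\ln t)=O(A(t))$, which proves (a).

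(b) Now $\sigma_k\to\infty$. Hence $\ln t=o(Q(t))$, and $R=o(Q)$ by (13). Keep the notation above with $g=f_i$. Then $\|w\|\le1$, $\varrho_s=1+O(1/s)$, and
$$\|w'(s)\|^2=\varrho_s^2\|w(s+1)\|^2+I_s\|w'(s)\|^2.$$
Summation gives
$$\Sigma(t):=\sum_{s<t}I_s\|w'(s)\|^2=\sum_{s<t}\big[2w^{\mathsf T}\zeta+\|\zeta\|^2+2(w+\zeta)^{\mathsf T}\delta+\|\delta\|^2\big]+O(\ln t).$$

By (T1), $\sum w^{\mathsf T}\zeta=o(Q)$. Also by (T1), $\sum\|\zeta\|^2$ differs by $o(Q)$ from the sum in (4), which is $O(Q)$.

Theorem 3.1 gives $\delta(s)\to0$, and $\sum\|\delta\|=O(R)=o(Q)$. Thus $\sum\|\delta\|^2=o(Q)$, and the Cauchy–Schwarz inequality gives $\sum|\zeta^{\mathsf T}\delta|=o(Q)$. Therefore $\Sigma(t)$ equals the right-hand side of (4).

It remains to bound the overshoots. Fix $\varepsilon>0$. For large $s$ with $I_s=1$,
$$\varrho_s^2<\|w'(s)\|^2\le(1+2\varepsilon)^2+(2+1/\varepsilon)^2\|\zeta(s)\|^2\mathbf 1\{\|\zeta(s)\|>\varepsilon\}.$$
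The last term has conditional mean at most $C_\varepsilon(\alpha/f)^{2p}=o(\alpha^2/f^2)$, so its partial sums are $o(Q)$ by (T1). Hence
$$(1-\varepsilon)K_i(t)-O(1)\le\Sigma(t)\le(1+2\varepsilon)^2K_i(t)+o(Q(t)).$$
Since $\Sigma=O(Q)$, letting $\varepsilon\to0$ along a sequence proves (4).

(c) If sensor $i_0$ is silent in $(s,s+\ell]$, then
$$\|x_{i_0}(s+\ell)-x_{i_0}(s)\|\le f(s)+f(s+\ell)\le C_0\alpha(s),$$
where $C_0$ does not depend on $\ell$. For fixed $\ell$, the drift in (2) contributes $o(\alpha(s))$, since $r\to0$.

Choose $\ell$ with $c\sqrt\ell>C_0$, where $c$ is from Lemma 4.3(b). For large $s$, the event in that lemma, with $n=\ell$, forces a transmission. By (T2), it occurs for a positive fraction of the times $s=\ell,2\ell,\dots$ ∎

### E. Proof of Theorem 3.4

*Part (a).* Let $\eta\in(0,1)$ be a constant, to be fixed in Step 3.

**Step 1: the averaged system.** Put
$$\varepsilon_k=\max_i\ \max_{T_k\le t\le T_{k+1}}\Big\|\sum_{s=T_k}^{t-1}\alpha_i(s)\big(G_i(s)-\bar G_i\big)\Big\|.$$
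A window has $O(T_k^a)$ instants, so Assumption 3.2 gives $\varepsilon_k\to0$. Thus $\bar G_i$ is a limit of weighted averages of the $G_i(t)$, and $0\preceq\bar G_i\preceq DI$. Excitation gives $\sum_{j\in\mathcal U_i}\bar G_j\succ0$.

The $\bar G_i$ therefore define a constant system. Let $L$ be its constant from Lemma 4.2. Each $P_i=d_iI+\bar G_i$ is positive definite, because $d_i=0$ implies $\mathcal U_i=\{i\}$.

**Step 2: windows with large noise.** Choose $c_0>0$ such that $f_i(t)\ge c_0f[k]$ on $[T_k,T_{k+1}]$. Set $\tau_0=T_k$, and let $\tau_{l+1}$ be the first $t>\tau_l$ with
$$\max_{\tau_l\le s\le t}|m(s,t)|>c_0f[k]/2.$$
Let $\nu_k$ be the number of $l\ge1$ with $\tau_l\le T_{k+1}$. Define
$$Y_k=\nu_k+\frac{W_k}{f[k]}\mathbf 1\{W_k>\eta f[k]\},\qquad\pi_k=\exp\Big(-c_\eta\frac{f[k]^2}{\alpha[k]}\Big)+\frac{\alpha[k]^{\rho-1}}{f[k]^\rho},$$
where $c_\eta>0$ is sufficiently small. We have $\pi_k\to0$, since $\alpha=o(f^2)$ and $\rho>2$.

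The event $\{\tau_l=s\}$ belongs to $\mathcal F(s-1)$. On this event, $\tau_{l+1}\le T_{k+1}$ requires $|m(s,t)|>c_0f[k]/4$ for some $t\le T_{k+1}$. Repeated use of the tail bound in (9) gives $\mathbb P_k\{\nu_k\ge l\}\le(C\pi_k)^l$. Integrating the same tail bound for the second term of $Y_k$ yields $\mathbb E_kY_k^2\le C_\eta\pi_k$.

Since $Y_k\le Y_k^2/\eta$, (T1) shows that, for $T_n\le t<T_{n+1}$,
$$\sum_{k\le n}Y_k=O\Big(1+\sum_{k\le n}\pi_k\Big)=O\big(1+\Psi_{c_1}(t)+J(t)\big),\tag{14}$$
with a suitable $c_1>0$.

We have $W_k/f[k]\le1+Y_k$. The last term of (12) is therefore at most $C_1(1+Y_k)$, with $C_1$ independent of $\eta$. Put
$$Z_k=\Big(\frac{E_k}{f[k]}-\frac{C_1}{1-\sqrt q}\Big)^+.$$
Then $Z_{k+1}\le\sqrt qZ_k+C_1Y_k$ for large $k$, so $\sum_{k\le n}Z_k$ also satisfies (14).

Between two consecutive transmissions of sensor $i$ in $(T_k,T_{k+1}]$, its estimate moves by more than $c_0f[k]$. Either the noise or the drift in (2) contributes more than half of this amount. The first case occurs at most $\nu_k$ times, and the second at most $CV_k/f[k]$ times by (11). Hence
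$$K(T_{k+1})-K(T_k)\le C(1+Y_k+Z_k).\tag{15}$$

Call window $k$ *quiet* if $Y_k=0$, $Z_k\le1$, and $\varepsilon_k\le\eta$. Apart from finitely many exceptions, every other window satisfies $1\le Y_k/\eta+Z_k$. By (14) and (15), both the number of non-quiet windows and the number of transmissions in them are $O(1+\Psi_{c_1}+J)$.

**Step 3: runs of quiet windows.** A *run* is a sequence of consecutive quiet windows whose left endpoints lie in one dyadic interval $[2^l,2^{l+1})$. Suppose that a run starts at $t_0$ and ends at $t_1$, and put $\varphi=f(t_0)$. By regularity, $f_i(t)\asymp\varphi$ on $[t_0,t_1]$, uniformly over runs. Each of its windows satisfies
$$W_k\le C\eta\varphi,\qquad V_k\le C\varphi.$$
All constants in this step are independent of $\eta$ and of the run.

Put $\chi_i=\xi_i-(G_i-\bar G_i)e_i$. Then (2) becomes
$$e_i(t+1)=(I-\alpha_i(t)P_i)e_i(t)+\alpha_i(t)\sum_ja_{ij}\hat e_j(t)+\alpha_i(t)\chi_i(t).\tag{16}$$

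In window $k$, let $\tilde m_i(t)=\sum_{s=T_k}^{t-1}\alpha_i(s)\chi_i(s)$, and write $e_i(s)=\tilde e_i(s)+m_i(T_k,s)$. By (2) and (11), the supremum and total variation of $\tilde e_i$ on the window are at most $CV_k$. Summation by parts bounds the partial sums of $\alpha_i(G_i-\bar G_i)\tilde e_i$ by $C\varepsilon_kV_k$. The other terms of $\tilde m_i$ are at most $CW_k$. Thus $\|\tilde m_i(t)\|\le C\eta\varphi$.

Define
$$z_i(t_0)=0,\qquad z_i(t+1)=(I-\alpha_i(t)P_i)z_i(t)+\alpha_i(t)\chi_i(t).$$
Within a window, $z_i-\tilde m_i$ obeys the same recursion with input $-\alpha_iP_i\tilde m_i$. This input has total norm at most $C\eta\varphi$. The matrices $I-\alpha_iP_i$ are nonexpansive, and their product over a window has norm at most $\exp(-\lambda_{\min}(P_i))<1$. Summing a geometric series gives
$$|z(t)|\le C\eta\varphi\qquad(t_0\le t\le t_1).\tag{17}$$

Fix the sample path, and let $\mathcal T_i$ be the actual transmission times of sensor $i$ in $(t_0,t_1]$. Let $n'$ be the total number of these transmissions. By (16), the pair $(u,\hat u)=(e-z,\hat e)$ satisfies (7) for the averaged system, except that $z_i(t)$ is added to $\hat u_i(t)$ at each $t\in\mathcal T_i$.

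By linearity, this pair is a sum of $n'+1$ solutions with the same sampling times. One starts at $t_0$ from a state of norm at most $C\varphi$. Each of the others is zero before a time $t\in\mathcal T_i$ and starts there with the single nonzero component $\hat u_i(t)=z_i(t)$. By Lemma 4.2, its length, including the initial jump, is at most $(1+L)\|z_i(t)\|$.

On the other hand, every transmission changes $\hat e_i$ by more than $f_i(t)\ge c\varphi$. The triangle inequality and (17) give
$$c\varphi n'\le CL\varphi+C(1+L)\eta\varphi n'.$$
Fix $\eta$ so that $C(1+L)\eta\le c/2$. Then $n'\le2CL/c$, however many windows the run contains.

**Step 4: counting the runs.** Up to time $t$, the number of maximal runs is at most $\log_2t+1$ plus the number of non-quiet windows. Steps 2 and 3 now give (5).

*Part (b).* Let $\mathcal B_k$ be the event that window $k$ is excited and $W_k\le Rf[k]$. Since $\alpha=O(f^2)$, Lemma 4.4 and (9) give $\mathbb P_k\{\mathcal B_k\}\ge1/2$ for a large constant $R$.

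Suppose that $\mathcal B_k$ occurs and that no sensor transmits in $(T_k,T_{k+2}]$. The triggering rule gives $|e(t)-e(T_k)|\le Cf[k]$ on this interval. Together with (10), this implies
$$E_k-Cf[k]\le E_{k+1}\le qE_k+Cf[k].$$
Hence $|e(t)|\le Cf[k]$ on both windows. By (2), $|m(T_{k+1},T_{k+2})|\le C_2f[k]$ for a constant $C_2$. It follows that the event
$$\mathcal B_k\cap\big\{\omega_0^{\mathsf T}m_{i_0}(T_{k+1},T_{k+2})>C_2f[k]\big\}\tag{18}$$
forces a transmission in $(T_k,T_{k+2}]$.

Split window $k+1$ into $n=\lceil C_3f[k]^2/\alpha[k]\rceil$ pieces, each with at least $c/(n\alpha[k])$ instants. This is possible for large $k$, with $c$ independent of $C_3$, because $n\alpha[k]\to0$. Apply Lemma 4.3(b) successively to the pieces. With conditional probability at least $c^n$, their total contribution in direction $\omega_0$ is at least
$$c\sqrt{n\alpha[k]}\ge c\sqrt{C_3}\,f[k].$$
For large $C_3$, this exceeds $C_2f[k]$.

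Since $f^2/\alpha$ is bounded below, (18) has $\mathbb P_k$-probability at least $\exp(-Cf[k]^2/\alpha[k])$. Each pair of windows has mass at most four, and $f^2/\alpha$ varies by a bounded factor on it. Applying (T2) along even $k$ proves (b) for a sufficiently large $c_2$. If $\Psi_{c_2}$ is bounded, the claim is immediate from $K\ge1$.

*Part (c).* Let $i$ be the sensor with the lower tail bound. We have $r_i(t)\to0$, and $f/\alpha$ is bounded below. For a large constant $C$ and all large $t$, the event $\|\xi_i(t)\|>Cf(t)/\alpha(t)$ therefore implies
$$\|x_i(t+1)-x_i(t)\|>f_i(t)+f_i(t+1).$$
This forces a transmission at time $t+1$. The event has conditional probability at least $c(\alpha(t)/f(t))^\rho$. Apply (T2) if $J$ is unbounded, and use $K\ge1$ otherwise. ∎

## 5. Examples

Both examples are analytical.

### A. Example 1

The seven-sensor network simulated in [1] is strongly connected. It has constant unit measurement vectors, Gaussian noise of variance $0.01$, and $\alpha_i(t)=t^{-0.7}$. For $f_i(t)=t^{-b}$ with $0.35<b<0.7$, formula (4) gives
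$$\lambda_c(t)=(1+o(1))\,\frac{0.01}{2b-0.4}\,t^{2b-1.4}\quad\text{a.s.}$$

For the choices $b=0.4$, $0.5$, and $0.6$ made in [1], the rates are asymptotic to $t^{-0.6}/40$, $t^{-0.4}/60$, and $t^{-0.2}/80$. The decay faster than $t^{-0.45}$ observed there for $b=0.5$ and $t\le1000$ is therefore transient. For the fourth choice, $b=0.8$, the rate does not tend to zero.

At $b=0.35$, the rate has order $t^{-0.7}$. For every $b<0.35$, it is $O(t^{-1}\ln t)$. The theorem of [1] applies only for $b<0.2$, and gives an exponent below $7/12$.

### B. Example 2

We show that the remaining bounds in Theorem 3.2 are attained. Let $M=1$, $\theta=0$, and $v_i=0$, so that $\rho$ can be arbitrarily large. Take $\alpha_i=\min\{\alpha,1/2\}$ and $f(t)=(t+1)^{-b}$ with $0<b<a/2$.

*The logarithmic term.* Consider two sensors with $a_{12}=a_{21}=1$, $H_i=1$, $f_i=f$, and $x_i(0)=1$. Their estimates coincide and satisfy
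$$x(t+1)=(1-2\alpha_1(t))x(t)+\alpha_1(t)\hat x(t).$$
By induction, $\hat x(t)/2\le x(t+1)\le\hat x(t)$. A transmission therefore at most halves $\hat x$, so $\hat x(t)\ge2^{-K_1(t)}$. Theorem 3.1 gives $\hat x(t)=O(t^{-b})$, whence $K_1(t)\ge b\log_2t-O(1)$. Together with Theorem 3.2(iv), this shows that $\lambda_c(t)\asymp t^{-1}\ln t$.

At each transmission, the new value of $\hat x$ is at least as large as the drop in $\hat x$, and the drop exceeds the threshold. Thus $\hat x(t)\ge f(t)$ for all $t$.

*Nonstationary matrices.* Add a third sensor whose only parent is sensor 1, with $a_{31}=1$ and $f_3=f/20$. Let $H_3(t)=0$ on even windows and $H_3(t)=1$ on odd windows. Assumption 3.1 still holds, with a sufficiently large gain if $a=1$.

Let $k$ be even, and suppose that sensors 1 and 3 are silent in $(T_k,T_{k+2}]$. Then $\hat x_1$ equals a constant $y\ge f[k]$, and $x_3$ stays in an interval of length at most $y/10$.

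Over window $k$, the change of $x_3$ is $\sum\alpha(y-x_3)$, so $x_3\ge0.9y$ at some time. Over window $k+1$, the change is $\sum\alpha(y-2x_3)$, so $x_3\le0.55y$ at some time. This is a contradiction.

Hence $K_1(t)+K_3(t)\ge cA(t)$ for large $t$, and $K(t)\asymp A(t)$. Giving sensor 3 a child that only listens to it makes $\lambda_c(t)\asymp A(t)/t$ as well. The bound in Theorem 3.2(v) is thus attained, and for $a<1$, Assumption 3.2 cannot be dropped from (iv).

## 6. Conclusion

We found the sharp communication exponents of the estimator of [1] on arbitrary digraphs. For thresholds between $\alpha$ and $\sqrt\alpha$, the count is set by the quadratic variation of the noise. Above $\sqrt{\alpha\ln t}$, it is at most logarithmic unless heavy tails or persistent changes in the measurement matrices sustain further transmissions. Two questions remain open: the exact exponent when $f^2$ is a constant multiple of $\alpha\ln t$, and the sharp rate when the sensors use thresholds of different orders.
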